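# Dynamic Interday and Intraday Scheduling Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zacharias, Liu, and Begen (2022) model the joint choice of appointment days and times as a dynamic program with a multimodular daily cost, and they give a heuristic that is nearly optimal in experiments. We prove limits on improving their results when the number of slots $n$ is part of the input. For every fixed discount factor, it is PSPACE-hard to approximate the optimal cost, conditional on the first day's demand, within a factor $2^{\mathrm{poly}(n)}$. This holds with five demand values and a cost that penalizes only empty slots and empty adjacent pairs, with weights and probabilities written in binary. In the same class, attaining any prescribed ratio can require $2^{n/9}$ daily schedules of equal size, whereas the heuristic uses one. For the single-provider queueing cost with time-varying walk-ins, exact optimization is PSPACE-hard under any fixed positive cost coefficients. We also prove NP-hardness under Poisson demand and, for a wider class of multimodular costs, with polynomially bounded data.

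**Keywords:** dynamic programming • discrete convexity • computational complexity • appointment scheduling

## 1. Introduction

A clinic that books an appointment promises a day and a time. The day determines how long the patient waits for access to care, and the time affects congestion during the visit. Both promises are made before the clinic knows how many other patients will share that day.

Each decision is well understood separately. Truong (2015) reduces the choice of days to a dynamic program in one variable. Zacharias and Yunes (2020) use multimodularity to optimize the times within a day. Zacharias et al. (2022) combine the two. Their heuristic, sequentially refinable intraday scheduling (SRIS), fills every day along one nested sequence of schedules. Their lower bound, reoptimized intraday scheduling (ROIS), lets times be rearranged after booking. The two differ by less than 1% on all 1,274 instances that they test.

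This evidence suggests that a better nested sequence, or a modest collection of them, might solve the joint problem or approximate it with a uniform guarantee. We show that the assumptions of the model permit neither. Our results concern the value function at an empty appointment book with the first day's demand given.

1. **Approximation.** Approximating this value within $2^{\mathrm{poly}(n)}$ is PSPACE-hard, even if the daily cost couples only neighboring slots (Theorem 1). Without that coupling, SRIS is exactly optimal (Proposition 1).
2. **Queueing costs.** Exact optimization is PSPACE-hard for the waiting, idle time, and overtime cost of Zacharias et al. (2022). Service times are constant, every patient shows up, and walk-in distributions vary across slots (Theorem 2).
3. **Number of schedules.** Every policy with a prescribed approximation ratio may need $2^{n/9}$ schedules with the same number of patients. This requires no complexity assumption (Theorem 3).
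4. **Choice of sequence.** Even when a good nested sequence exists, finding one is NP-hard. This holds for Poisson demand and, with longer-range costs, for polynomially bounded data (Theorem 4).

We first review related work and state the model. We then encode a quantified Boolean formula in one workday, transfer the construction to the queueing cost, and derive the consequences for SRIS. Proofs are in the appendices.

## 2. Related Literature

### 2.1. Interday and Intraday Scheduling

Truong (2015) proves that, in her model, promising days in advance costs nothing relative to keeping a wait-list. The reason is that the optimal daily patient counts only grow as requests arrive. Multimodularity (Hajek 1985, Murota 2005) underlies the static methods of Zacharias and Yunes (2020). Zacharias et al. (2022) show that the optimal static cost is convex in the number of patients, which links the two theories. Their performance guarantee is a bound computed separately for each instance.

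Known NP-hardness results in appointment scheduling include those of Kong et al. (2016) and Bauerhenne et al. (2024), which concern the sequencing of heterogeneous patients. Smedira and Shmoys (2021) prove competitive lower bounds for an online model with a peak-load objective.

### 2.2. Complexity of Sequential Decisions

Papadimitriou (1985) and Papadimitriou and Tsitsiklis (1999) establish the intractability of several stochastic control problems. Papadimitriou et al. (2021) show that the optimal online policy for stochastic matching is PSPACE-hard to approximate within some constant. Like that paper, we simulate quantifiers by arrivals and test clauses by rare events of large weight.

Our construction can be read as a game of nested vertex covers on a path. Fuchs et al. (2022) prove PSPACE-completeness of an online vertex cover game on general graphs, where the offline problem is already NP-hard. Fluschnik et al. (2019) study multistage vertex cover, and Lin et al. (2010) study nested solutions more generally. Representing a truth value by two alternating covers is a standard device (see Garey and Johnson 1979).

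### 2.3. Positioning and Contribution

We know of no earlier complexity lower bound for the joint model. In our instances, patients are identical, demand is independent and identically distributed (i.i.d.), and the static problem is easy. The only information revealed over time is the number of requests. The difficulty comes entirely from the irrevocability of appointment times.

## 3. Dynamic Programming Framework

### 3.1. Interday and Intraday Scheduling Model

We use the infinite horizon model of Zacharias et al. (2022). A schedule is a vector $\mathbf x\in\mathbb Z_+^n$. It has $|\mathbf x|$ patients, of whom $x(I)$ are in the set of slots $I$. The appointment book $\mathbf X_t$ has one schedule for each future day. Every book with finitely many patients is admissible, and $\mathbf X_1=\mathbf 0$.

In period $t$, the scheduler observes the i.i.d. demand $d_t$ and chooses a book $\mathbf Z_t\ge\mathbf X_t$ with $|\mathbf Z_t|=|\mathbf X_t|+d_t$. Its first row $\mathbf z_{t1}$, which we call the schedule of day $t$, is served and removed. Given a nonnegative multimodular intraday cost $f$, a policy $\mu$ costs
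$$J^\mu(D)=\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}\big(c_a|\mathbf Z_t|+f(\mathbf z_{t1})\big)\,\Big|\,d_1=D\Big],$$
and $V(D)=\inf_\mu J^\mu(D)$. This is $V_1(\mathbf 0,D)$ in their notation. Policies are deterministic and may use the whole history.

The discount factor $\gamma\in(0,1)$ and the delay cost $c_a\ge0$ are arbitrary fixed rationals. Numbers of slots and patients are written in unary, and weights and probabilities in binary. A *polynomial-time policy* is an algorithm that computes the booking in period $t$ from the instance and the history, in time polynomial in $t$ and the input size.

### 3.2. Two Scheduling Paradigms

A sequence $\mathbf 0=\mathbf y_0\le\mathbf y_1\le\cdots$ with $|\mathbf y_b|=b$ is *sequentially refinable*. SRIS builds such a sequence $(\mathbf s_b)$ from a minimizer of $f$ by greedily removing or adding one patient at a time. It then optimizes over policies in which every day with $b$ patients has schedule $\mathbf s_b$. ROIS keeps the assigned days binding but allows times to be rearranged. The corresponding values satisfy
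$$V^r(D)\le V(D)\le V^s(D)$$
(Zacharias et al. 2022, proposition 1).

### 3.3. Intraday Cost Functions

A *shortfall cost* is a sum of terms $\omega\,(g-x(I))^+$, where $I$ is an interval of slots, $g$ is a target, and $\omega\ge0$. A *vacancy cost* is the special case
$$f(\mathbf x)=\sum_{\ell=1}^n v_\ell(1-x_\ell)^++\sum_{\ell=1}^{n-1}w_\ell(1-x_\ell-x_{\ell+1})^+ .\tag{1}$$
It charges for each empty slot and for each pair of consecutive empty slots.

**Lemma 1.** *Every shortfall cost is nonnegative, nonincreasing, and multimodular.*

**Proposition 1.** *If all $w_\ell=0$ in (1), then $V^r(D)=V(D)=V^s(D)$.*

## 4. Encoding a Formula in One Workday

Let $\Phi$ be a quantified Boolean formula with variables $\xi_1,\dots,\xi_m$, quantified in that order, and clauses $C_1,\dots,C_r$. Each clause has three literals, with repetitions allowed. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer and Meyer 1973; see Garey and Johnson 1979).

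We assume that $\Phi$ is *normal*: each universal variable occurs exactly twice, each existential variable occurs at least three times, and $C_1$ is a tautology. To achieve this, insert $\exists\xi'$ after each $\forall\xi$, replace $\xi$ by $\xi'$ in the clauses, and add $(\neg\xi\vee\xi'\vee\xi')$ and $(\xi\vee\neg\xi'\vee\neg\xi')$. Then add $(\xi\vee\xi\vee\neg\xi)$ for each existential variable $\xi$, and list one of these clauses first.

### 4.1. Slots and Requirements

The workday has one block of consecutive slots for each variable. Each occurrence of the variable receives a *domino*, which is a pair of adjacent slots in that block.

- An existential variable with $\kappa_j$ occurrences has $2\kappa_j$ slots, split into $\kappa_j$ dominoes. Dominoes of positive occurrences precede those of negative occurrences.
- A universal variable has seven slots, numbered locally from 1 to 7. Its dominoes are $(3,4)$ and $(5,6)$. Slots 1, 2, and 7 are *auxiliary*.

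The *literal slot* of a domino is its left slot for a positive occurrence and its right slot for a negative occurrence.

Let $\beta_0=0$. Set $\beta_j=\beta_{j-1}+\kappa_j$ if $\xi_j$ is existential and $\beta_j=\beta_{j-1}+5$ if it is universal. With $q$ universal variables,
$$\beta:=\beta_m=3r+3q,\qquad n=6r+3q=\beta+3r .$$

A *requirement* is a slot or an adjacent pair $I$, together with a *due count* $\delta(I)$. Table 1 lists the requirements. There are at most $2n$ of them.

**Table 1.** Requirements and Due Counts

| Location | Requirement $I$ | $\delta(I)$ |
|---|---|---|
| Existential block $j$ | Each adjacent pair in the block | $\beta_j$ |
| Universal block $j$ | Each adjacent pair in the block | $\beta_{j-1}+3$ |
| | Slot 1; slot 7 | $\beta_{j-1}+4$ |
| | Slot 2 | $\beta_{j-1}+5$ |
| Dominoes of clause $C_h$ | Each of the three literal slots | $\beta+3h-1$ |
| | Each of the other three slots | $\beta+3h$ |

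**Definition 1.** A schedule is *$u$-valid* if $x(I)\ge1$ for every requirement with $\delta(I)\le u$.

Every slot is a requirement, so an $n$-valid schedule has at least $n$ patients.

The universal block lets demand choose a truth value. With three patients in the block, validity forces slots $\{2,4,6\}$. With four, it forces $\{1,3,5,7\}$. These patterns are not nested, but a day whose count grows by at least three at a time never needs both. The two cases return to a common count at five patients, and the dominoes record which case occurred.

**Lemma 2.** *(i) For each $u\in\{0,\dots,n\}$, there is a $u$-valid 0–1 schedule with $u$ patients.*

*(ii) Suppose that $\Phi$ is true. Let counts $0<u_1<u_2<\cdots\le n$ with $u_{i+1}\ge\min\{u_i+3,n\}$ be revealed one at a time. There is an online rule that produces nested 0–1 schedules, the $i$th of which has $u_i$ patients and is $u_i$-valid.*

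### 4.2. Costs and Demand

Let $K\ge2$ be an integer, $\eta=(1-\gamma)/8$, and $D=n^2$. Define the vacancy cost
$$f(\mathbf x)=\sum_I K^{\,n^2+1-\delta(I)}\,(1-x(I))^+ ,\tag{2}$$
where the sum is over requirements. Let
$$\mathbb P(d_t=d)=\eta K^{\,d-n}\qquad\text{for } d\in\{0,3,4,5\},\tag{3}$$
and put the remaining probability, which exceeds $1/2$, on $D$. Finally, let
$$B=\frac{(c_a+1)\,n^2}{(1-\gamma)^2}.$$

The weights offset the probabilities of low demand. Valid schedules have an expected cost bounded independently of $K$. A missed requirement during an initial run of low demand contributes an amount proportional to $K$.

**Lemma 3.** *Some ROIS policy that serves only 0–1 schedules costs at most $B$. If $\Phi$ is true, then so does some feasible policy that serves only 0–1 schedules.*

**Lemma 4.** *If $J^\mu(D)<(\gamma\eta)^nK$, then $\mu$ induces a winning strategy for the existential player of $\Phi$. The moves can be read from a simulation of $\mu$ for at most $n+1$ periods.*

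**Theorem 1.** *Given a normal formula $\Phi$ and an integer $\rho\ge1$ in binary, one can construct in polynomial time an instance with a vacancy cost and five demand values such that $V^r(D)\le B$ and*
$$V(D)\le B\ \text{ if $\Phi$ is true},\qquad V(D)>\rho B\ \text{ if $\Phi$ is false}.$$
*Consequently, for every fixed polynomial $p$:*

*(i) approximating $V(D)$ within a factor $2^{p(n)}$ is PSPACE-hard;*

*(ii) unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time policy satisfies $J^\mu(D)\le2^{p(n)}V(D)$ on all such instances.*

Theorem 1 also shows that the ROIS bound can be arbitrarily loose. The next result shows that PSPACE is the right complexity class. It applies as well to the queueing instances of Section 5.

**Proposition 2.** *For the instances of Theorems 1 and 2, $V(D)$ can be computed within an additive error $2^{-L}$ in space polynomial in $L$ and the input size.*

## 5. Hardness for the Queueing Cost

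Zacharias et al. (2022) implement their methods with a weighted sum of expected idle time, overtime, scheduled patients' waiting, and walk-in patients' waiting. The coefficients are $c_i,c_o,c_s,c_u$, which we fix at arbitrary positive rationals. We call such a function a *simple queueing cost* if service times are constant, all scheduled patients show up, and the number of walk-ins per slot is bounded by a constant. Walk-ins are independent across slots, and their distributions may vary. Appendix B gives the formula.

Suppose that a slot rarely receives enough walk-ins to overflow, and that it then overflows only if it is booked. The overflow delays a scheduled patient exactly when the next slot is booked too. This produces the interaction $x_\ell x_{\ell+1}$ needed to reproduce (1).

**Lemma 5.** *Let $\alpha=\gamma c_a/(1-\gamma)$. Given a vacancy cost $f$, one can construct in polynomial time a simple queueing cost $Q$ on the same slots and rationals $A$ and $\varepsilon>0$ such that*
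$$Q(\mathbf x)-\alpha|\mathbf x|\ \ge\ A+\varepsilon f(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb Z_+^n,$$
$$Q(\mathbf x)-\alpha|\mathbf x|\ \le\ A+\varepsilon\,(f(\mathbf x)+2)\qquad\text{for all }\mathbf x\in\{0,1\}^n .$$

**Theorem 2.** *Given $\Phi$ and $\rho$ as in Theorem 1, one can construct in polynomial time an instance with a simple queueing cost and five demand values, and rationals $\Gamma$ and $\Delta>0$, such that $\Gamma\le V^r(D)\le\Gamma+\Delta$ and*
$$V(D)\le\Gamma+\Delta\ \text{ if $\Phi$ is true},\qquad V(D)>\Gamma+\rho\Delta\ \text{ if $\Phi$ is false}.$$
*Hence it is PSPACE-hard to compute $V(D)$, and to approximate $V(D)-V^r(D)$ within $2^{p(n)}$ for any fixed polynomial $p$. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time policy is optimal on all such instances.*

The constant $\Gamma$ is large relative to $\Delta$. Theorem 2 therefore does not exclude a small relative error in the total queueing cost.

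## 6. Implications for Sequentially Refinable Schedules

SRIS reduces the state space because a day's patient count determines its schedule. A natural extension would keep several schedules for each count. The next result shows that exponentially many can be necessary.

**Theorem 3.** *Let $n=9q$ with $q\ge3$, and let $\rho\ge1$. There is an instance with $n$ slots, a vacancy cost, and five demand values with the following property. Every policy with $J^\mu(D)\le\rho V(D)$ serves at least $2^{n/9}$ distinct schedules with exactly $2n/3$ patients, each with positive probability. There is also an instance with a simple queueing cost in which this holds for every policy sufficiently close to optimal.*

In particular, no sequentially refinable sequence has a bounded worst-case ratio, even with 27 slots.

One could instead try to improve the greedy sequence in SRIS on instances where some sequence is good. This is also hard, and here the special demand distribution (3) is not needed.

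**Theorem 4.** *Fix a polynomial $p$. Given an instance, $D$, and a bound $B'$, it is NP-hard to distinguish the case in which a policy based on one sequentially refinable sequence costs at most $B'$ from the case $V(D)>p(n)B'$. This holds in each of two settings:*

*(i) vacancy costs and Poisson demand with polynomially bounded mean;*

*(ii) shortfall costs and three demand values, where all weights, targets, and denominators of probabilities are integers polynomially bounded in $n$.*

*In both settings, it is NP-hard to find a sequence whose best policy is within a factor $p(n)$ of that of the best sequence. Computing $V(D)$ is also NP-hard for simple queueing costs and Poisson demand.*

## 7. Conclusion

Discrete convexity makes interday and intraday scheduling tractable separately, but their combination is PSPACE-hard. One interaction between neighboring slots suffices. Worst-case guarantees for efficient policies must therefore use more than multimodularity and i.i.d. demand, unless $\mathrm P=\mathrm{PSPACE}$.

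These results are consistent with the experiments of Zacharias et al. (2022). Our PSPACE-hard instances use exponentially small probabilities and assume, as their model does, that each day's requests are observed together. Our ratios are conditional on the first day's demand, and our queueing instances use time-varying walk-ins. We do not determine the complexity of the queueing model without walk-ins, or whether PSPACE-hardness persists under Poisson demand.

## Appendix A. Proofs

**Proof of Lemma 1.** The first two properties are immediate. Multimodularity requires
$$f(\mathbf x+\mathbf a)+f(\mathbf x+\mathbf b)\ge f(\mathbf x)+f(\mathbf x+\mathbf a+\mathbf b)$$
for distinct $\mathbf a,\mathbf b\in\{-\mathbf e_1,\mathbf e_1-\mathbf e_2,\dots,\mathbf e_{n-1}-\mathbf e_n,\mathbf e_n\}$, whenever the arguments are nonnegative. For an interval $I$, exactly one of these vectors raises $x(I)$ by one, exactly one lowers it by one, and the rest leave it unchanged. For a convex function of $x(I)$, the inequality is therefore an equality or follows from convexity. Nonnegative sums preserve it. □

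**Proof of Proposition 1.** The least cost with $b$ patients is the sum of the $(n-b)^+$ smallest $v_\ell$. A minimizer of $f$ has cost zero, and adding patients keeps the cost at zero. Greedy removal first discards patients whose removal is free and then vacates slots in increasing order of weight. Thus each $\mathbf s_b$ is optimal for its size. Replacing every row in an ROIS policy by the $\mathbf s_b$ of the same size gives a feasible policy of no greater cost. Hence $V^s(D)\le V^r(D)$. □

**Proof of Lemma 2.** For a truth assignment $\sigma$, fill the slots one at a time. First, process the blocks in order:

- In an existential block, fill all left domino slots if the variable is true and all right domino slots if it is false.
- In a universal block, use the order $1,3,5,7,2$ if the variable is true and $2,4,6,1,7$ if it is false.

Now $\beta$ slots are filled, including exactly one in each domino. A literal slot is filled exactly when its literal is true. Next, for $h=1,\dots,r$, fill the three remaining slots of the dominoes of $C_h$, taking literal slots first.

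Let $\mathbf y^\sigma_u$ be the schedule after $u$ steps. By Table 1, it is $u$-valid except in three cases:

- (E1) $u=\beta_{j-1}+3$, where $\xi_j$ is universal and true;
- (E2) $u=\beta_{j-1}+4$, where $\xi_j$ is universal and false;
- (E3) $u=\beta+3h-1$, where $\sigma$ falsifies $C_h$.

For any single $u$, some $\sigma$ avoids these cases. This proves (i).

For (ii), assign $\xi_j$ when the count first exceeds $\beta_{j-1}$, in index order if several variables are reached at once. An existential variable follows a winning strategy. A universal variable is set to false exactly when the current count equals $\beta_{j-1}+3$. At count $u$, output $\mathbf y_u^\sigma$. It depends only on variables already assigned, so the rule is online and the outputs are nested.

If a universal $\xi_j$ is set to true, the current count is not $\beta_{j-1}+3$, and all later counts exceed $\beta_{j-1}+3$. If it is set to false, the current count is $\beta_{j-1}+3$, and all later counts exceed $\beta_{j-1}+4$. This excludes (E1) and (E2). The winning strategy excludes (E3). □

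**Proof of Lemma 3.** Use *first-fit with capacity $n$*: assign each request to the earliest day with fewer than $n$ patients. Under ROIS, choose times by Lemma 2(i). If $\Phi$ is true, apply Lemma 2(ii) to each day separately. Its hypothesis holds because every positive demand is at least three, and a partly filled day receives requests until it is full.

Let $z_t=|\mathbf Z_t|$ and $L_t=\sum_{s=2}^t(n-d_s)^+$. Since $z_1=n^2$ and $z_{t+1}=(z_t-n)^++d_{t+1}$, we have $z_t\ge n^2-L_t$.

Day $t$ has $u=\min\{z_t,n\}$ patients and is $u$-valid. If $u=n$, its intraday cost is zero. Otherwise, every unmet requirement has $\delta(I)\ge u+1$, so the cost is at most $2nK^{n^2-u}\le2nK^{L_t}$.

By (3), $\mathbb E[K^{L_t}]\le(1+4\eta)^{t-1}$. Also, $\gamma(1+4\eta)\le(1+\gamma)/2$ and $z_t\le tn^2$. The total cost is therefore at most
$$\frac{4n}{1-\gamma}+\frac{c_an^2}{(1-\gamma)^2}\le B,$$
where we use $n\ge6$. □

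**Proof of Lemma 4.** *Step 1: The policy must keep day $n+1$ valid.* A *probe* is a sequence $(d_2,\dots,d_{n+1})\in\{0,3,4,5\}^n$ with sum $u\le n$. We claim that along every probe, days $1,\dots,n$ are $n$-valid and day $n+1$ is $u$-valid.

If a day $t\le n$ fails, it costs at least $K^{n^2+1-n}$, and the history through period $t$ has probability at least $\eta^nK^{-n(n-1)}$. If day $n+1$ fails, it costs at least $K^{n^2+1-u}$, and the probe has probability $\eta^nK^{u-n^2}$. Either event contributes at least $(\gamma\eta)^nK$ to $J^\mu(D)$, a contradiction.

The first $n$ days thus use at least $n^2$ of the $n^2+u$ patients. Any initial part of a probe can be completed by zeros, after which no bookings occur. We obtain the following property.

> (∗) After any initial part of a probe with sum $u$, the current schedule of day $n+1$ is $u$-valid and has at most $u$ patients.

Every integer that is at least three is a sum of 3s, 4s, and 5s; fix one such representation for each. We can therefore move $u$ through any increasing sequence in $[0,n]$ that starts at zero and has gaps of at least three. This takes at most $n/3$ periods.

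*Step 2: Reading the variables.* Process $j=1,\dots,m$. If $\xi_j$ is existential, move to $u=\beta_j$. If it is universal, move to $\beta_{j-1}+3$ when the universal player chooses false and to $\beta_{j-1}+4$ otherwise. Each gap is at least three.

We show inductively that, at this point, exactly one slot in each domino of block $j$ is occupied. Call that slot *marked*. Marked slots stay occupied because bookings are irrevocable. The marked and auxiliary slots of earlier blocks number $\beta_{j-1}$, and those auxiliary slots are already due. By (∗), block $j$ holds at most $u-\beta_{j-1}$ patients. There are three cases.

- **Existential block.** It has $\kappa_j$ nonempty dominoes and at most $\kappa_j$ patients, so each domino has exactly one. A left mark cannot be followed by a right mark in the next domino, because the pair between them would be empty. Set $\xi_j$ to true exactly when some positive occurrence has a left mark. If a negative occurrence has a right mark, then all positive occurrences have right marks, and $\xi_j$ is false.
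- **Universal block, false.** The pairs $(1,2)$, $(3,4)$, and $(5,6)$ use all three patients. Slot 7 is empty, which successively forces slots 6, 4, and 2. Both marks are on the right.
- **Universal block, true.** Slots 1 and 7 and the pairs $(2,3)$ and $(4,5)$ use all four patients. Slot 6 is empty, which successively forces slots 5 and 3. Both marks are on the left.

In every case, a marked literal slot belongs to a true literal. Each existential value depends only on earlier universal values, so we have defined a strategy.

*Step 3: Testing the clauses.* Suppose that the resulting assignment falsifies $C_h$. Then $h\ge2$, so we can move to $u=\beta+3h-1\ge\beta+5$. By (∗), the schedule occupies the following distinct slots:

- the $\beta$ marked and auxiliary slots;
- the $3(h-1)$ unmarked slots in the dominoes of $C_1,\dots,C_{h-1}$;
- the three literal slots of $C_h$, none of which is marked.

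This requires $\beta+3h>u$ patients, contradicting (∗). The strategy is therefore winning. □

**Proof of Theorem 1.** Take the least integer $K\ge2$ with $(\gamma\eta)^nK>\rho B$. Then $\log K=O(n+\log\rho)$, so (2) and (3) have polynomial encoding length. Lemma 3 gives the upper bounds. If $\Phi$ is false, Lemma 4 gives $V(D)\ge(\gamma\eta)^nK>\rho B$. Taking $\rho\ge2^{p(n)}$ proves (i).

For (ii), given a quantified formula $\Psi$, consider
$$\exists\xi\,\big[(\xi\wedge\Psi)\vee(\neg\xi\wedge\neg\Psi)\big].$$
It is true, and the only winning value of $\xi$ is the truth value of $\Psi$. Rename the variables in the second copy of $\Psi$, move the quantifiers to the front, convert to three-literal clauses using innermost existential variables, and normalize. These steps keep $\xi$ outermost and preserve truth for each value of $\xi$. On the resulting instance, a policy as in (ii) costs at most $\rho B$. By Lemma 4, simulating it reveals the winning value of $\xi$ in polynomial time. □

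**Proof of Proposition 2.** There are at most $tD$ patients in period $t$. Under every policy, the cost of that period lies in $[0,Mt^2]$ for a number $M$ of polynomial bit length. Truncating at a polynomially large horizon $T$ therefore changes the value by at most $2^{-L}$.

In the truncated problem, patients booked beyond day $T$ can be represented by their total number. States and actions then have polynomial length. Each daily cost can be evaluated exactly in polynomial time; for the queueing instances, the workload is a polynomially bounded integer. Depth-first evaluation of the optimality equation uses polynomial space, since the values have a common denominator of polynomial length. □

**Proof of Theorem 2.** Let $J_0^\mu$ denote the cost with a vacancy cost $f$ and delay cost zero. Let $J_Q^\mu$ denote the cost with the function $Q$ of Lemma 5 and the given $c_a$. Since $|\mathbf Z_t|=\sum_{s\le t}d_s-\sum_{s<t}|\mathbf z_{s1}|$,
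$$c_a\sum_t\gamma^{t-1}|\mathbf Z_t|=\frac{c_a}{1-\gamma}\sum_t\gamma^{t-1}d_t-\alpha\sum_t\gamma^{t-1}|\mathbf z_{t1}| .$$
Define
$$\Gamma=\frac{c_a}{1-\gamma}\Big(D+\frac{\gamma\,\mathbb E[d_2]}{1-\gamma}\Big)+\frac A{1-\gamma}.$$
Lemma 5 gives
$$\Gamma+\varepsilon J_0^\mu\ \le\ J_Q^\mu\ \le\ \Gamma+\varepsilon\Big(J_0^\mu+\frac2{1-\gamma}\Big).\tag{A.1}$$
The first inequality holds for all policies, and the second for those that serve only 0–1 schedules. Both also apply to ROIS policies.

Take $f$ and the demand from Theorem 1 with delay cost zero and ratio $2\rho$. Set $\Delta=2\varepsilon B$. Because $2/(1-\gamma)\le B$, the stated bounds follow from (A.1), Lemma 3, and Theorem 1. The gap $V(D)-V^r(D)$ is at most $\Delta$ if $\Phi$ is true and exceeds $(\rho-1)\Delta$ otherwise.

Finally, if $\Phi$ is true, an optimal policy has $J_0^\mu\le2B<(\gamma\eta)^nK$. The argument for Theorem 1(ii) then applies. □

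**Proof of Theorem 3.** Apply Theorem 1, with ratio $\lceil\rho\rceil$, to the true normal formula
$$\forall\xi_1\cdots\forall\xi_q\,\exists\xi_{q+1}\ \bigwedge_{j=1}^q(\xi_j\vee\neg\xi_j\vee\xi_{q+1}).$$
Here $n=9q$ and $\beta=6q$. A policy with $J^\mu(D)\le\rho V(D)$ satisfies the hypothesis of Lemma 4.

Run Step 2 of that proof for each of the $2^q$ universal assignments. Each run ends at $u=\beta$. By (∗), the schedule then consists of exactly the $\beta$ marked and auxiliary slots. The marks identify the universal assignment, so the $2^q$ schedules are distinct. Each is served on day $n+1$ if the remaining demands through that period are zero.

For the queueing cost, use Theorem 2 with $\rho=2$. By (A.1), a policy within $\Delta$ of optimal has $J_0^\mu\le4B<(\gamma\eta)^nK$, and the same argument applies. □

**Proof of Theorem 4.** *(i)* Given a 3-SAT formula, use the slots and requirements of Section 4.1 with every variable existential. Thus $n=2\beta$. Let $K\ge20$ be an integer, let demand be Poisson with mean $\lambda=nK$, and let $D=n+\beta$. Choose an integer $G\in[e^\lambda/2,e^\lambda]$ and set
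$$\omega_j=\lambda KG\,j!/\lambda^j,\qquad j=0,\dots,\beta .$$
Give requirement $I$ the weight $\omega_j$ with $j=(\delta(I)-\beta)^+$. Then
$$\omega_{j+1}\le\omega_j/K,\qquad \lambda K/2\le\mathbb P(d_t=j)\,\omega_j\le\lambda K .\tag{A.2}$$

Suppose that $\sigma$ satisfies the formula. The sequence $(\mathbf y^\sigma_u)$ from Lemma 2 is valid at every count. Use it with first-fit and capacity $n$. Day 1 is full. By (A.2), day 2 has expected intraday cost at most
$$\sum_{j<\beta}\mathbb P(d_2=j)\,2n\,\omega_{j+1}\le n^2\lambda .$$
A day $t\ge3$ is full unless $d_2+\dots+d_t\le(t-1)n$. By the Poisson Chernoff bound, this has probability at most $(Ke^{1-K})^{(t-1)n}\le(Ke^{1-K})^{2n}$. Since $f(\mathbf 0)\le2n\lambda Ke^{nK}$, that day's expected intraday cost is at most
$$2n\lambda K\,(K^2e^{2-K})^n\le n\lambda,$$
where we use $K^2e^{2-K}\le1/(2K)$. Also, $\mathbb E|\mathbf Z_t|\le t\lambda$. The total cost is at most $B'=(c_a+1)n^2\lambda/(1-\gamma)^2$.

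Conversely, suppose that $J^\mu(D)<\gamma\lambda K/2$. Every weight is at least $\lambda K/2$, so day 1 is $n$-valid. By (A.2), whenever $d_2=j\le\beta$, day 2 is $(\beta+j)$-valid, and it has at most $\beta+j$ patients. The case $j=0$ shows that the bookings made for day 2 in period 1 occupy exactly one slot of each domino. They define an assignment as in Step 2 of Lemma 4. The case $j=3h-1$ and the count in Step 3 show that this assignment satisfies $C_h$, for every $h$.

A polynomially large $K$ gives $\gamma\lambda K/2>p(n)B'$, and the weights then have polynomial bit length. This proves (i). The statement for queueing costs follows from (A.1) with $p=2$, because $2/(1-\gamma)\le B'$.

*(ii)* We reduce from monotone 3-SAT, in which each clause is entirely positive or entirely negative. It is NP-complete (Gold 1978). List the positive clauses first. Use $n=6r$ slots, and give the $i$th literal occurrence the domino $(2i-1,2i)$, with literal slots as before. Each clause $C_h$ now occupies an interval $I_h$ of six slots. Define
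$$F_1(\mathbf x)=\sum_{i=1}^{3r}(1-x_{2i-1}-x_{2i})^++\sum_{(i,j)}\big(j-i-x([2i,2j-1])\big)^+,$$
$$F_2(\mathbf x)=\sum_{\text{literal slots }\ell}(1-x_\ell)^++\sum_{h=1}^r\big(5-x(I_h)\big)^+ .$$
The pairs $(i,j)$ consist of a positive occurrence $i$ and a negative occurrence $j$ of the same variable, so $i<j$. If every domino has one patient, the term for $(i,j)$ vanishes exactly when the two literal slots are not both occupied.

Let $K\ge2$ and $f=K^4F_1+K^3F_2$. Demand is $0$ with probability $K^{-3}$, is $2r$ with probability $K^{-2}$, and is $D=8r$ otherwise.

A satisfying assignment gives a schedule with $3r$ patients and $F_1=0$. Adding two patients per clause, with empty literal slots filled first, gives $5r$ patients and $f=0$. Use first-fit with capacity $5r$ and a nested sequence through these two schedules. Day $t$ has positive intraday cost only in two cases:

- If $d_{t-1}=8r$ and $d_t=0$, it has at least $3r$ patients and costs at most $8rK^3$. This has probability at most $K^{-3}$.
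- If neither $d_{t-1}$ nor $d_t$ is $8r$, it costs $O(n^3K^4)$. This has probability at most $4K^{-4}$.

Including delays, the total cost is at most some $B'=O(n^3)$ that does not depend on $K$.

Conversely, suppose that $J^\mu(D)<\gamma K$. Day 1 has $F_2=0$ and hence at least $5r$ patients. At most $3r$ patients are therefore booked for day 2 in period 1. The event $d_2=0$ forces $F_1=0$ for these bookings. They place one patient in each domino, and their occupied literal slots are consistent with a truth assignment.

The event $d_2=2r$ forces an extension with $F_2=0$ and at most $5r$ patients. A clause with no literal slot occupied in period 1 would need six patients, and every other clause needs five. Hence the assignment satisfies every clause. A polynomially large $K$ gives $\gamma K>p(n)B'$.

In both reductions, a policy of cost at most $p(n)B'$ books exactly $3r$ patients for day 2 in period 1. If it follows a single sequence, the member of size $3r$ encodes a satisfying assignment. This proves the statement about finding a sequence. □

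## Appendix B. A Queueing Model for Vacancy Costs

We specialize equation (B.1) of Zacharias et al. (2022) to service times of two time units and no no-shows. Slots have length $k$. Slot $\ell$ receives $U_\ell$ walk-ins, with mean $\bar U_\ell$, independently of other slots. The workload satisfies $W_0=0$ and
$$W_\ell=\big(W_{\ell-1}+2(x_\ell+U_\ell)-k\big)^+ .$$
The intraday cost is
$$\begin{aligned}Q(\mathbf x)={}&c_i\Big(\mathbb EW_n+nk-2\sum_\ell(x_\ell+\bar U_\ell)\Big)+c_o\,\mathbb EW_n+c_s\sum_\ell\big(x_\ell\,\mathbb EW_{\ell-1}+x_\ell(x_\ell-1)\big)\\&+c_u\sum_\ell\big(\bar U_\ell\,\mathbb EW_{\ell-1}+2\bar U_\ell x_\ell+\mathbb E[U_\ell(U_\ell-1)]\big).\end{aligned}$$
It is multimodular (Zacharias and Yunes 2020).

**Proof of Lemma 5.** Let $\nu=(c_i+\alpha/2)/c_u>0$. Collecting terms gives
$$\begin{aligned}Q(\mathbf x)-\alpha|\mathbf x|={}&A_0+\sum_\ell2c_u(\bar U_\ell-\nu)x_\ell+c_s\sum_\ell x_\ell(x_\ell-1)\\&+\sum_{\ell<n}(c_sx_{\ell+1}+c_u\bar U_{\ell+1})\,\mathbb EW_\ell+(c_i+c_o)\,\mathbb EW_n,\end{aligned}\tag{B.1}$$
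where $A_0$ does not depend on $\mathbf x$. Implied constants below depend only on $\gamma$ and the fixed cost coefficients.

*Choice of parameters.* Set $a=\lfloor\nu\rfloor+1$ and $k=2a+3$. Let $F=1+f(\mathbf 0)$ and $\varepsilon=\theta/(n^4F^2)$, where $\theta>0$ is a sufficiently small rational constant. With $w_0=w_n=0$, put $\varepsilon_\ell=\varepsilon w_\ell/c_s$. Starting from $\bar U_{n+1}=0$, define the means backward by
$$2c_u(\bar U_\ell-\nu)=-\varepsilon(v_\ell+w_{\ell-1}+w_\ell)-c_u\bar U_{\ell+1}\varepsilon_\ell .\tag{B.2}$$
We have $\varepsilon_\ell=O(\varepsilon F)$, and backward induction gives $0\le\nu-\bar U_\ell=O(\varepsilon F)$ for $\ell\le n$.

Let $U_\ell$ equal $a+1$ with probability $\varepsilon_\ell$, equal $a$ with probability $(\bar U_\ell-(a+1)\varepsilon_\ell)/a$, and equal zero otherwise. Since $0<\nu/a<1$, these are probability distributions when $\theta$ is small. All parameters have polynomial bit length.

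*Schedules in $\{0,1\}^n$.* Call the event $U_\ell=a+1$ a *surge*. Each slot increases the workload by at most one, so $W_\ell\le n$. A slot without a surge clears an incoming workload of at most one. A slot with a surge and no incoming workload leaves $(2x_\ell-1)^+=x_\ell$.

If the day has at most one surge, it follows that $W_\ell=x_\ell\mathbf 1\{U_\ell=a+1\}$ for all $\ell$. Therefore
$$|\mathbb EW_\ell-\varepsilon_\ell x_\ell|\le n\Big(\sum_j\varepsilon_j\Big)^2=O(n^3\varepsilon^2F^2).$$
Substituting this and (B.2) into (B.1) gives
$$Q(\mathbf x)-\alpha|\mathbf x|=A_0+\varepsilon\Big[\sum_{\ell<n}w_\ell x_\ell x_{\ell+1}-\sum_\ell(v_\ell+w_{\ell-1}+w_\ell)x_\ell\Big]+O(n^4\varepsilon^2F^2).$$
The bracket equals $f(\mathbf x)-f(\mathbf 0)$. For small $\theta$, the error is at most $\varepsilon$ in absolute value. Both inequalities of the lemma follow with $A=A_0-\varepsilon f(\mathbf 0)-\varepsilon$.

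*Other schedules.* The workload terms in (B.1) are nonnegative. In the two remaining sums, a slot with $x_\ell\ge2$ contributes at least $x_\ell(c_s-O(\varepsilon F))\ge c_s$. Every other slot contributes at least $-O(\varepsilon F)$. Since $n\varepsilon F\le\theta$, the total is nonnegative for small $\theta$. As $f(\mathbf x)\le f(\mathbf 0)$, we conclude that
$$Q(\mathbf x)-\alpha|\mathbf x|\ge A_0\ge A+\varepsilon f(\mathbf x).\qquad□$$
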